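# Quickest Change Detection under Many Gaussian Transient Phases: The Minimax Delay up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest change detection when the post-change data pass through $L$ known phases in a known order, with unknown and possibly zero durations. The observations are Gaussian with identity covariance, and each phase shifts the mean by a nonzero vector of norm at most one. We define a capacity $H$ from these shifts and the required average run length $\gamma$. Let $I_{\min}$ be the smallest Kullback–Leibler number of a phase, and let $n=\lceil\log_2(L/I_{\min})\rceil$. For every such sequence of phases, in every dimension, the optimal delay in the worst case over durations lies between $cn^{-4}H\log\gamma$ and $Cn^2H\log\gamma$. This holds under Lorden's and Pollak's criteria, with absolute constants, once $\gamma$ exceeds $(L/I_{\min})^2$ and an absolute constant. A scan of quadratic forms attains the upper bound.

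We also find an exact constant. In a fixed dimension $p$, with a common Kullback–Leibler number $I$, the hardest sequence has delay $(1+o(1))\sqrt{3pL\log\gamma}/I$ when $\log(L/I)\ll\log\gamma\ll L\ll I^{-2}\log\gamma$. For $p=1$ this sequence alternates in sign, and the dynamic CuSum algorithm has delay at least of order $L/I$ on it.

## 1 Introduction

In quickest change detection (QCD), the law of a data stream changes at an unknown time. An alarm should follow promptly, while the average run length (ARL) to false alarm stays above a level $\gamma$. Many systems take time to settle after a change, as a power grid does after a line outage [2]. Zou, Fellouris and Veeravalli [1] analyzed a model with $L$ known post-change distributions, which occur in a known order for unknown durations. For fixed $L$, they proved that ignorance of the durations costs nothing to first order as $\gamma\to\infty$.

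A detailed description of a transient may need far more than $\log\gamma$ phases. The observer then knows a long trajectory but not the speed at which it is traversed. We show that the cost of this ignorance can be a power of $L$, and that it depends on the geometry of the phases. For Gaussian mean shifts of norm at most one, we determine the minimax delay for every geometry, up to logarithmic factors.

### 1.1 Related Work

The dynamic CuSum (D-CuSum) algorithm was introduced in [2]. Its weighted version (WD-CuSum) and the first-order theory of both are due to [1]; see also the survey [6].

General non-stationary post-change laws are treated by Lai [5] and by Liang, Tartakovsky and Veeravalli [7]. There the trajectory is known up to a parameter of fixed dimension, and cumulative Kullback–Leibler (KL) information determines the delay. Robust QCD [8, 9] allows larger classes, provided that they have a least favorable member. In our setting, the hard alternatives are mixtures over durations, and they can be much harder to detect than any single trajectory.

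When the shifts are orthogonal, a sequence of phases is a directed path in a Gaussian array. Arias-Castro, Candès, Helgason and Zeitouni [10], and later Chatterjee and Zeitouni [11], studied fixed-sample detection of nearest-neighbor paths of this kind. For that geometry, their bounds have finer logarithmic precision than ours. We borrow from [10] the use of the unpredictable paths of Häggström and Mossel [12] in a second-moment bound. With general shifts, the overlap of two paths is a signed sum, and its cancellations must be controlled at every scale.

Multiscale chi-square tests and random-sign priors are classical in nonparametric testing [13, 14]. Quadratic change detectors designed by convex optimization appear in [15].

### 1.2 Main Contributions

All results concern the Gaussian model of Section 2.

The first contribution is a capacity that determines the minimax delay of every sequence of phases, up to powers of $\log(L/I_{\min})$ (Theorem 4). The result requires $\gamma\ge\max\{\gamma_0,(L/I_{\min})^2\}$ for an absolute constant $\gamma_0$. It is non-asymptotic and does not involve the dimension. It also shows that quadratic statistics always suffice at this precision. Our rule uses polynomially many of them, although we do not give an efficient way to select them.

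The second contribution is the exact first-order delay $\sqrt{3pL\log\gamma}/I$ of the hardest sequence in a fixed dimension $p$, for equal KL numbers in the regime (7) (Theorem 5). An explicit energy detector attains it.

The third contribution shows that the algorithms of [1, 2] can be far from minimax (Proposition 2). For alternating scalar shifts with $L$ large and $\gamma\ge L/I$, D-CuSum has delay at least of order $L/I$. For weak signals and thresholds of at least $\log\gamma$, the same holds for the worst-case delay of WD-CuSum with any geometric weights.

### 1.3 Paper Organization

Section 2 gives the model and defines the capacity. Section 3 describes two stopping rules, and Section 4 bounds their ARL. Section 5 contains the delay bounds. Section 6 evaluates the capacity in examples, and Section 7 concludes. The proofs are in the Appendix.

## 2 Problem Model

The observations $X_1,X_2,\ldots\in\mathbb R^p$ are independent. Before the change-point $v_1$, their law is $f_0=\mathcal N(0,\mathrm{Id})$. From $v_1$ on, they follow $f_1$ for $d_1$ samples, then $f_2$ for $d_2$ samples, and so on, until $f_L$ persists. Here
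$$f_i=\mathcal N(\theta_i,\mathrm{Id}),\qquad 0<|\theta_i|\le1,\qquad I_i=|\theta_i|^2/2 .$$
The *template* $\theta=(\theta_1,\ldots,\theta_L)$ is known. The change-point and $\boldsymbol d\in\{0,1,2,\ldots\}^{L-1}$ are deterministic and unknown. As in [1], a duration may be zero.

Let $\mathcal C_\gamma$ be the class of stopping times with $\mathbb E_\infty[\tau]\ge\gamma$, where $\mathbb E_\infty$ refers to the absence of a change and $\gamma\ge e$. The worst-case average detection delays (WADD) of Pollak [4] and Lorden [3] are
$$J^{\boldsymbol d}_{\rm P}(\tau)=\sup_{v_1}\mathbb E^{\boldsymbol d}_{v_1}[\tau-v_1\mid\tau\ge v_1],\qquad
J^{\boldsymbol d}_{\rm L}(\tau)=\sup_{v_1}\operatorname{ess\,sup}\mathbb E^{\boldsymbol d}_{v_1}[(\tau-v_1)^+\mid X_1,\ldots,X_{v_1-1}].$$
We study the minimax delays
$$D_{\rm P}=\inf_{\tau\in\mathcal C_\gamma}\sup_{\boldsymbol d}J^{\boldsymbol d}_{\rm P}(\tau)\ \le\ D_{\rm L}=\inf_{\tau\in\mathcal C_\gamma}\sup_{\boldsymbol d}J^{\boldsymbol d}_{\rm L}(\tau).$$

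### 2.1 Notation

Throughout,
$$I_{\min}=\min_iI_i,\qquad n=\lceil\log_2(L/I_{\min})\rceil,\qquad k=\lceil\log\gamma\rceil .$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Let $\mathcal U$ be the set of positive semidefinite $p\times p$ matrices of norm one. For $U\in\mathcal U$, put $|v|_U^2=v^\top Uv\le|v|^2$. If $M\succeq0$, then $\|M\|=\max_{U\in\mathcal U}\langle U,M\rangle$. In particular, the norm is monotone on positive semidefinite matrices.

A *path* of length $T$ in $[x,y]$ is a nondecreasing map $\pi:\{1,\ldots,T\}\to\{x,\ldots,y\}$. Every path lists the phases of the first $T$ post-change samples for some $\boldsymbol d$.

A *dyadic interval* has the form $(jv,(j+1)v]$, with $j\in\mathbb Z$ and $v\in2^{\mathbb Z}$.

### 2.2 The Capacity of a Template

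A *profile* on $[x,y]$ is a function $s:\mathbb R\to\mathbb R^p$ that takes the values $\theta_x,\ldots,\theta_y$, in order, on adjacent intervals of real lengths $d_x,\ldots,d_y\ge0$. These intervals fill $(0,T(s)]$, where $T(s)>0$, and $s$ vanishes elsewhere. A path $\pi$ of length $T$ defines the profile $s_\pi(t)=\theta_{\pi(\lceil t\rceil)}$ on $(0,T]$.

Write $V_J=V_J(s)=\int_Js$, and define
$$\mathcal E_1(s)=\sup\frac1{w\sqrt r}\Big\|\sum_{j=1}^rV_{J_j}V_{J_j}^\top\Big\|,\qquad
\mathcal E_0(s)=\sup_A\frac1{|A|}\Big\|\int_Ass^\top\Big\|^2. \tag{1}$$
The first supremum is over $r\ge1$, $w>0$ and adjacent intervals $J_1,\ldots,J_r$ of length $w$. The second is over intervals $A$.

The *energy* of $s$ is $\mathcal E(s)=\max\{\mathcal E_0(s),\mathcal E_1(s)\}$. Stretching time by a factor multiplies the energy by the same factor. Define the capacities
$$\operatorname{Cap}[x,y]=\sup_{s\text{ on }[x,y]}\frac{T(s)}{\mathcal E(s)},\qquad
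H=\max_{1\le x_0\le\cdots\le x_k\le L}\ \min_{1\le j\le k}\operatorname{Cap}[x_{j-1},x_j]. \tag{2}$$
They depend on the template only through the inner products $\langle\theta_i,\theta_j\rangle$.

Taking a single window in (1), and using Cauchy–Schwarz for the upper bound, gives $\max_id_i|\theta_i|^2\le\mathcal E(s)\le\int|s|^2$. Hence
$$\max_{x\le i\le y}\frac1{2I_i}\le\operatorname{Cap}[x,y]\le\sum_{i=x}^y\frac1{2I_i},\qquad 1\le H\le2^n. \tag{3}$$

## 3 The Algorithms

### 3.1 Quadratic Scan

Consider a block of $T$ observations, where $T$ is a power of two. An *array* is a family of adjacent dyadic intervals $D_1,\ldots,D_r\subset(0,T]$ of a common length $v\ge1$. There are at most $2T^2$ arrays. For an array and $U\in\mathcal U$, set
$$Q=\frac1{\sqrt r}\sum_{j=1}^r\big(Y_j^\top UY_j-\operatorname{tr}U\big),\qquad Y_j=\frac1{\sqrt v}\sum_{t\in D_j}X_t. \tag{4}$$
If the block follows the path $\pi$, the mean of $Q$ is $(v\sqrt r)^{-1}\sum_j|V_{D_j}(s_\pi)|_U^2$. Let $q_U(\pi)$ be the maximum of this mean over all arrays.

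The number of paths can be exponential, but polynomially many matrices serve all of them.

**Proposition 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\kappa\ge1$, and let $T\ge C_0\kappa^2\operatorname{Cap}[x,y]$ be a power of two. Then there is a set of at most $LT^3$ matrices in $\mathcal U$ such that every path $\pi$ of length $T$ in $[x,y]$ has $q_U(\pi)\ge2\kappa$ for some $U$ in the set.*

*Proof.* See Appendix B. ∎

Put $\kappa=C_1n$, and let $T$ be the smallest power of two with $T\ge C_0\kappa^2H$. Since $L\le2^n$ and $T\le2C_0\kappa^22^n$, we can fix the absolute constant $C_1$ so that
$$\kappa\ge240,\qquad 2L^3T^5e^{-\kappa/4}\le1/20. \tag{5}$$
The *bank* is the union of the sets from Proposition 1 over all $[x,y]$ with $\operatorname{Cap}[x,y]\le H$. It contains at most $L^3T^3$ matrices.

Divide the data into consecutive blocks of length $T$. A block is *flagged* if $Q>\kappa$ for some array and some matrix in the bank. The rule $\tau_{\rm Q}$ stops as soon as at least $2k$ of the latest $4k$ blocks are flagged.

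### 3.2 Triangular-Window Energy Detector

The second rule does not use the directions of the shifts. For an integer $T\ge1$, put
$$w=\frac T{2L},\qquad K(h)=\Big(1-\frac{|h|}w\Big)^+,\qquad R=\sum_{h\in\mathbb Z}K(h)^2,\qquad z=\log(4\gamma).$$
Define
$$S_t=\sum_{t-T<u,u'\le t}K(u-u')\langle X_u,X_{u'}\rangle-pT,$$
$$\tau_{\rm E}(T)=\inf\big\{t\ge T:\ S_t>2\sqrt{pTRz}+2(w+1)z\big\}. \tag{6}$$

## 4 Lower Bounds on the ARL

**Theorem 1.** *The rule $\tau_{\rm Q}$ belongs to $\mathcal C_\gamma$, and so does $\tau_{\rm E}(T)$ for every $T$.*

*Proof.* See Appendix C. ∎

## 5 Delay Analysis

### 5.1 Universal Lower Bound on the WADD

**Theorem 2.** *There is an absolute constant $\gamma_0$ such that, for every template in the model of Section 2 and every $\gamma\ge\max\{\gamma_0,(L/I_{\min})^2\}$,*
$$D_{\rm P}\ge c\,n^{-4}H\log\gamma .$$

*Proof.* See Appendix D. ∎

The proof runs a profile of small energy at a random speed. It decomposes the overlap of two independent runs into Haar scales. At each scale, the uncertainty in position averages out the oscillation of the profile, and the energy controls what remains.

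### 5.2 Upper Bound on the WADD

**Theorem 3.** *For every template in the model of Section 2 and every $\gamma\ge e$,*
$$\sup_{\boldsymbol d}J_{\rm L}^{\boldsymbol d}(\tau_{\rm Q})\le C\,n^2H\log\gamma .$$

*Proof.* See Appendix C. ∎

The main step is Proposition 1. Its proof averages the durations of a random path. The resulting profile must have large energy, and the matrix that witnesses this energy detects a non-negligible fraction of the original paths.

### 5.3 Optimality up to Logarithmic Factors

**Theorem 4.** *For every $p$, every $L$, every template in the model of Section 2 and every $\gamma\ge\max\{\gamma_0,(L/I_{\min})^2\}$,*
$$c\,n^{-4}H\log\gamma\ \le\ D_{\rm P}\ \le\ D_{\rm L}\ \le\ C\,n^2H\log\gamma .$$

*Proof.* Combine Theorems 1, 2 and 3. ∎

The result can be read heuristically as follows. Unknown timing prevents coherent summation over long periods, but it leaves an excess covariance in short window sums. The quantity $\mathcal E_1$ is the signal-to-noise ratio of that excess at the best window length and location. The quantity $\mathcal E_0$ plays this role for single samples. Thus $\operatorname{Cap}[x,y]$ measures how long the system can remain among phases $x,\ldots,y$ while revealing one unit of evidence. An alarm requires about $\log\gamma$ such units.

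If $k\ge L$, one of the intervals in (2) is a single phase, and (3) gives $H=1/(2I_{\min})$. This agrees in order with the fixed-$L$ theory of [1], which is more precise in that regime. Theorem 4 is informative when $L$ is much larger than $\log\gamma$.

### 5.4 An Exact Constant in Fixed Dimension

**Theorem 5.** *Fix $p$. Let $\gamma\to\infty$, and let $L$ and $I$ vary so that*
$$\frac L{\log\gamma}\to\infty,\qquad\frac{I^2L}{\log\gamma}\to0,\qquad\frac{\log(L/I)}{\log\gamma}\to0. \tag{7}$$
*With suprema over templates in $\mathbb R^p$ satisfying $I_1=\cdots=I_L=I$,*
$$\sup_\theta D_{\rm P}\ \sim\ \sup_\theta D_{\rm L}\ \sim\ T_*:=\frac{\sqrt{3pL\log\gamma}}I .$$
*For each fixed $\delta>0$, the rule $\tau_{\rm E}(\lceil(1+\delta)T_*\rceil)$ has Lorden delay at most $(1+\delta+o(1))T_*$, uniformly in these templates and in $\boldsymbol d$. For $p=1$, the alternating template $\theta_i=(-1)^{i-1}\sqrt{2I}$ attains the suprema asymptotically.*

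*Proof.* See Appendix E. ∎

The second condition in (7) says that the critical average duration $T_*/L$ tends to infinity.

### 5.5 Comparison with D-CuSum and WD-CuSum

For a nondecreasing sequence of phases $x=(x_v,\ldots,x_t)$, put
$$\Gamma_x(X)=\prod_{u=v}^t\frac{f_{x_u}(X_u)}{f_0(X_u)},\qquad g(x)=\prod_{i<x_t}\rho_i\prod_{u=v}^t(1-\rho_{x_u}),$$
where $\rho_1,\ldots,\rho_{L-1}\in(0,1)$ and $\rho_L=0$. At time $t$, D-CuSum compares $\max_{v,x}\log\Gamma_x(X)$ with a threshold $b$. WD-CuSum does the same with $\max_{v,x}\log(g(x)\Gamma_x(X))$ [1].

**Proposition 2.** *Consider the alternating scalar template with KL number $I\le1/2$. Let $L$ exceed an absolute constant, and let $\gamma\ge L/I$.*

*(i) If D-CuSum has ARL at least $\gamma$, then its Pollak delay is at least $cL/I$ for every $\boldsymbol d$.*

*(ii) If $I\log(L/I)\le1/36$ and $b\ge\log\gamma$, then for every choice of $\rho_1,\ldots,\rho_{L-1}$, WD-CuSum has Pollak delay at least $cL/I$ for some $\boldsymbol d$.*

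*Proof.* See Appendix F. ∎

When (7) also holds, these delays exceed the minimax delay by a factor of order at least $\sqrt{L/\log\gamma}$. For example, all the conditions hold for $L=\lceil\log^3\gamma\rceil$ and $I=\log^{-2}\gamma$ as $\gamma\to\infty$.

## 6 Examples

Let $\ell=\lceil L/k\rceil$ and $p_*=\min\{p,\ell\}$.

**Proposition 3.** *(i) If $\langle\theta_i,\theta_j\rangle\ge0$ for all $i,j\in[x,y]$, then*
$$\operatorname{Cap}[x,y]=\operatorname{dist}\big(0,\operatorname{conv}\{\theta_x,\ldots,\theta_y\}\big)^{-2}.$$

*(ii) Among templates in $\mathbb R^p$ with common KL number $I\le1/2$, up to absolute constants,*
$$\sup_\theta H\asymp\min\Big\{\frac{\sqrt{\ell p_*}}I,\ \frac{p_*}{I^2}\Big\}.$$
*This order is attained by repeating $\sqrt{2I}\,(e_1,-e_1,\ldots,e_p,-e_p)$ periodically.*

*Proof.* See Appendix G. ∎

For nonnegative inner products, (2) is therefore the classical capacity, the reciprocal of a minimal quadratic energy. The classical capacity is infinite when the convex hull contains the origin, whereas (2) is always finite.

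Under the assumptions of Theorem 4 and for $L\ge\log\gamma$, we obtain the following delays, up to constants and powers of $n$.

| Inner products $\langle\theta_i,\theta_j\rangle/(2I)$ | Minimax delay |
|---|---|
| $\mathbf 1\{i=j\}$ | $L/I$ |
| $(1+\lvert i-j\rvert)^{-\alpha}$, with $\alpha\in(0,1)$ fixed | $L^\alpha(\log\gamma)^{1-\alpha}/I$ |
| $(-1)^{i-j}$ | $\min\{\sqrt{L\log\gamma}/I,\ (\log\gamma)/I^2\}$ |

For the second row, every convex combination of $\ell$ consecutive shifts has squared norm at least $2I\ell^{-\alpha}$. Equal weights attain this order, with a constant depending on $\alpha$.

## 7 Conclusions

With many Gaussian phases of unknown durations, the KL numbers alone no longer determine the minimax delay. Under the assumptions of Theorem 4, the capacity (2) determines it up to logarithmic factors.

Several questions remain open. The powers of $n$ have not been optimized. The bank is constructed by a search over all paths, and an efficient construction would be useful. Our lower bounds allow phases to be skipped, so they do not cover constraints on the minimum duration. We also have not treated non-Gaussian phases or unbounded shifts.

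# Appendix

## A Three Useful Lemmas

**Lemma 1.** *Let $Z$ be a standard Gaussian vector and $A\succeq0$. For $z>0$,*
$$\mathbb P\big(Z^\top AZ-\operatorname{tr}A>2\|A\|\sqrt z+2\|A\|_{\rm op}z\big)\le e^{-z}.$$
*For a fixed vector $a$, the variable $(a+Z)^\top A(a+Z)$ has variance $2\|A\|^2+4|Aa|^2$.*

The tail bound is [16, Lemma 1] after diagonalization. The variance is a direct computation.

**Lemma 2.** *Let $\pi$ be a random path of length $T<\gamma$. Let $\mathbb Q$ be the resulting law of $T$ post-change observations, and $\Lambda$ its density relative to $f_0^{\otimes T}$. For every $\lambda>0$,*
$$D_{\rm P}\ge T\Big(1-\min\Big\{\sqrt{T\,\mathbb E_\infty\Lambda^2/\gamma},\ \ \mathbb Q(\Lambda>\lambda)+\lambda T/\gamma\Big\}\Big).$$
*If $\pi'$ is an independent copy of $\pi$, then $\mathbb E_\infty\Lambda^2=\mathbb E\exp\sum_t\langle\theta_{\pi(t)},\theta_{\pi'(t)}\rangle$.*

*Proof.* Let $\tau\in\mathcal C_\gamma$. As in [5], there is a $v$ with $\mathbb P_\infty(\tau\ge v)>0$ and
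$$\mathbb P_\infty(\tau<v+T\mid\tau\ge v)\le T/\gamma.$$
Otherwise, summing over consecutive windows would give $\mathbb E_\infty\tau<T\sum_{j\ge0}(1-T/\gamma)^j=\gamma$.

Start the random path at $v$. The conditional probability of an alarm before $v+T$ becomes $\mathbb E_\infty[\Lambda\mathbf 1\{\tau<v+T\}\mid\tau\ge v]$, and $\Lambda$ is independent of $\{\tau\ge v\}$. Cauchy–Schwarz gives the first bound on this probability. Splitting at $\Lambda=\lambda$ gives the second. In the absence of such an alarm, the delay is at least $T$.

The last identity follows by Gaussian integration. ∎

The next lemma is a form of the John–Nirenberg inequality; see [17].

**Lemma 3.** *Let $O_t=o_1+\cdots+o_t$, $0\le t\le m$, be adapted to $(\mathcal H_t)$. Suppose that $|o_t|\le\beta$ and $\mathbb E[|O_m-O_u|\mid\mathcal H_u]\le\beta$ for all $t,u$. If $\beta$ is below an absolute constant $\beta_0>0$, then $\mathbb Ee^{O_m}\le e^{1/8}$.*

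*Proof.* The hypothesis extends to any stopping time $\sigma\le m$ by splitting over its values. For $t\ge\sigma$,
$$O_t-O_\sigma=\mathbb E[O_m-O_\sigma\mid\mathcal H_t]-\mathbb E[O_m-O_t\mid\mathcal H_t].$$
The second term has absolute value at most $\beta$. By Doob's inequality, given $\mathcal H_\sigma$, the first term ever exceeds $2\beta$ in absolute value with probability at most $1/2$.

Consider the successive times at which $O$ has moved by more than $3\beta$. At least $j$ such times occur with probability at most $2^{-j}$, and each move has size at most $4\beta$. Thus $\mathbb P(|O_m|>4j\beta)\le2^{-j}$ for $j\ge1$, which proves the claim. ∎

## B Proof of Proposition 1

**Step 1: estimates for one path.** Fix a path $\pi$ and $U\in\mathcal U$. Write $s=s_\pi$ and $q=q_U(\pi)$. For every interval $B\subset(0,T]$ of length at most $a$,
$$\int_B|s|_U^2\le q\sqrt{3a}. \tag{8}$$
Indeed, if $|B|\ge1$, then $B$ is covered by an array of at most $3|B|$ unit intervals. If $|B|<1$, use the pointwise bound $|s|_U^2\le q$.

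For every $v\in2^{\mathbb Z}$, we also have
$$\sum_{D\subset B\text{ dyadic},\ |D|=v}|V_D|_U^2\le q\sqrt{3av}. \tag{9}$$
For $v\ge1$, these intervals, if any exist, form an array with at most $a/v$ members. For $v<1$, use $|V_D|_U^2\le v\int_D|s|_U^2$ and (8).

Now let $B_1,\ldots,B_r$ be adjacent intervals with lengths $a_j$ and total length $a$, and let $w>0$. Up to a null set, $B_j\cap(0,T]$ is the union of its maximal dyadic subintervals. At most two of them have any given length $v$, and necessarily $v\le a_j$. Minkowski's inequality and (9) give
$$\Big(\sum_j\frac{|V_{B_j}|_U^2}{a_j+w}\Big)^{1/2}\le\sum_{v\in2^{\mathbb Z}}\Big(\frac{2q\sqrt{3av}}{v+w}\Big)^{1/2}
=\Big(2q\sqrt{\frac{3a}w}\Big)^{1/2}\sum_{v\in2^{\mathbb Z}}\Big(\frac{\sqrt{vw}}{v+w}\Big)^{1/2}.$$
The last sum is bounded uniformly in $w$. Therefore
$$\sum_j\frac{|V_{B_j}|_U^2}{a_j+w}\le Cq\sqrt{a/w}. \tag{10}$$

**Step 2: averaging durations.** Let $\pi$ be any random path of length $T$ in $[x,y]$. Let $d_i$ be the time it spends in phase $i$, and let $\bar s$ be the profile with durations $\mathbb Ed_i$. Then $T(\bar s)=T$. Put
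$$\Theta=\max_{U\in\mathcal U}\mathbb E\,q_U(\pi)^2.$$

Let $\psi$ be the random nondecreasing map that sends each phase interval of $\bar s$ affinely onto the corresponding interval of $s_\pi$. Extend it by the identity outside $(0,T]$. A phase with $\mathbb Ed_i=0$ is almost surely absent and can be ignored. For every interval $J$,
$$\mathbb E|\psi J|=|J|,\qquad V_J(\bar s)=\mathbb EV_{\psi J}(s_\pi),\qquad\int_J|\bar s|_U^2=\mathbb E\int_{\psi J}|s_\pi|_U^2 .$$
By (8) and Cauchy–Schwarz, $\int_J|\bar s|_U^2\le\sqrt{3\Theta|J|}$. Maximizing over $U$ gives $\mathcal E_0(\bar s)\le3\Theta$.

Next take adjacent intervals $J_1,\ldots,J_r$ of length $w$. Put $B_j=\psi J_j$ and $a_j=|B_j|$, so that $\mathbb E(a_j+w)=2w$ and $\mathbb E\sum_ja_j=rw$. Cauchy–Schwarz and (10) yield
$$\frac1w\sum_j|V_{J_j}(\bar s)|_U^2\le2\,\mathbb E\sum_j\frac{|V_{B_j}(s_\pi)|_U^2}{a_j+w}\le C\,\mathbb E\Big[q_U(\pi)\Big(\frac{\sum_ja_j}w\Big)^{1/2}\Big]\le C\sqrt{r\Theta}.$$
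Thus $\mathcal E_1(\bar s)\le C\sqrt\Theta$.

On the other hand, (2) gives $\mathcal E(\bar s)\ge T/\operatorname{Cap}[x,y]\ge C_0\kappa^2$. For a sufficiently large $C_0$, it follows that $\Theta\ge5\kappa^2$. Since $q_U(\pi)\le\int|s_\pi|^2\le T$, some $U\in\mathcal U$ satisfies
$$\mathbb P\big(q_U(\pi)\ge2\kappa\big)\ge\kappa^2/T^2\ge T^{-2}. \tag{11}$$

**Step 3: a greedy cover.** Start with all paths of length $T$ in $[x,y]$. There are at most $L^T$ of them. Apply (11) to the uniform distribution on the remaining paths, keep the resulting $U$, and remove every path with $q_U\ge2\kappa$. No path remains after $LT^3$ steps, because $L^Te^{-LT}<1$. ∎

## C Proofs of Theorems 1 and 3

**False alarms.** It suffices to bound the $\mathbb P_\infty$-probability of an alarm at any given time by $1/(4\gamma)$. Then $\mathbb P_\infty(\tau\le2\gamma)\le1/2$, so $\mathbb E_\infty\tau\ge\gamma$.

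Under $\mathbb P_\infty$, each statistic (4) is a centered quadratic form whose matrix has norm one. By Lemma 1, it exceeds $\kappa$ with probability at most $e^{-\kappa/4}$. By (5), a block is flagged with probability at most $1/20$. Blocks are independent, so an alarm at a given time has probability at most
$$2^{4k}20^{-2k}=25^{-k}\le1/(4\gamma).$$

For $\tau_{\rm E}$, the matrix is $A=(K(u-u'))_{u,u'}\otimes\mathrm{Id}$. It is positive semidefinite because the triangular function is positive definite. Moreover,
$$\operatorname{tr}A=pT,\qquad\|A\|^2\le pTR,\qquad\|A\|_{\rm op}\le\sum_hK(h)\le w+1. \tag{12}$$
Lemma 1 gives the required bound $e^{-z}=1/(4\gamma)$. This proves Theorem 1.

**Delay.** Call a post-change block *exposed* if its first and last phases $x,y$ satisfy $\operatorname{Cap}[x,y]\le H$. Fewer than $k$ blocks are not exposed. Otherwise, $k$ such blocks would give a choice of $x_0,\ldots,x_k$ with all capacities in (2) larger than $H$, since capacity increases with the interval.

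In an exposed block, some statistic from the bank has mean $q\ge2\kappa$. Its variance is at most $2+4q$, by Lemma 1 and $U^2\preceq U$. By Chebyshev's inequality, the block is unflagged with probability at most
$$4(2+4q)/q^2\le12/\kappa\le1/20.$$

Any $4k$ consecutive post-change blocks include $3k$ exposed ones. By Markov's inequality, more than $k$ of these $3k$ are unflagged with probability at most $3/20$. Hence each successive group of $4k$ blocks forces an alarm with probability at least $1/2$, independently of all earlier data.

At most $T$ samples pass before the first complete post-change block begins. Therefore
$$J_{\rm L}^{\boldsymbol d}(\tau_{\rm Q})\le T+8kT\le Cn^2H\log\gamma.$$
This proves Theorem 3. ∎

## D Proof of Theorem 2

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $1\le m\le2^n$ be an integer, and let $s$ be a profile on $[x,y]$ with $T(s)=2m$ and $\mathcal E(s)\le\epsilon:=c_0n^{-4}$. Then some random path of length $m$ in $[x,y]$ has $\mathbb E_\infty\Lambda^2\le e^{1/8}$.*

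*Proof.* **Step 1: a random clock.** We adapt the construction of [12]. Let $\xi_{j,l}$ be independent, with the symmetric triangular density on $[0,1]$. This density is bounded by 2 and has Lipschitz constant 4. Set $\phi(0)=0$ and
$$\phi(t)-\phi(t-1)=1+\frac1n\sum_{j=0}^{n-1}\xi_{j,\lceil t/2^j\rceil}\in[1,2].$$
Let $\mathcal G_t$ be generated by the variables used up to time $t$.

If $h\ge1$ and $t+h\le m$, then $(t,t+h]$ contains a dyadic interval of length $2^j\ge h/4$ with $0\le j<n$. The variable attached to this interval is independent of $\mathcal G_t$ and contributes $2^j\xi/n$ to the increment. Consequently, given $\mathcal G_t$, the increment $\phi(t+h)-\phi(t)$ has a density $\varphi$ with
$$\operatorname{supp}\varphi\subset[h,2h],\qquad\varphi\le8n/h,\qquad\operatorname{Lip}(\varphi)\le64n^2/h^2. \tag{13}$$

Let $\zeta_t$ be independent uniform variables on $(0,1)$. Define $\pi(t)$ as the phase of $s$ at the point $\lceil\phi(t)\rceil-\zeta_t$. The integers $\lceil\phi(t)\rceil$ increase strictly and lie in $[1,2m]$, so $\pi$ is a path.

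**Step 2: the overlap.** Let $s_j$ be obtained by averaging $s$ over dyadic intervals of length $2^j$. Let $B$ be obtained by averaging $ss^\top$ over dyadic intervals of length one. Primes denote an independent copy of the construction.

Use $e^z\le1+z+z^2$ for $|z|\le1$, and integrate over the variables $\zeta_t,\zeta'_t$. This gives $\mathbb E_\infty\Lambda^2\le\mathbb E\exp\sum_{t\le m}o_t$, where
$$o_t=\langle s_0(\phi(t)),s_0(\phi'(t))\rangle+\langle B(\phi(t)),B(\phi'(t))\rangle .$$

For every interval $A$, the energy bound gives
$$|s_j|^2\le\epsilon2^{-j},\qquad\Big\|\int_As_js_j^\top\Big\|\le\epsilon\sqrt{3|A|2^{-j}},\qquad\Big\|\int_Ass^\top\Big\|\le\sqrt{\epsilon|A|}. \tag{14}$$
For the middle bound, cover $A$ by at most $3|A|2^{-j}$ dyadic intervals of length $2^j$ when $|A|\ge2^j$. Otherwise, use the first bound.

In particular, $|o_t|\le2\epsilon$. We will show that, for every $u$,
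$$\mathbb E\Big[\Big|\sum_{u<t\le m}o_t\Big|\ \Big|\ \mathcal G_u\vee\mathcal G'_u\Big]\le Cn^4\epsilon. \tag{15}$$
Lemma 3 then finishes the proof if $c_0$ is small enough.

Put $g_j=s_{j-1}-s_j$. At each time,
$$\langle s_0(\phi),s_0(\phi')\rangle=\langle s_n(\phi),s_n(\phi')\rangle+\sum_{j=1}^n\Big(\langle g_j(\phi),s_{j-1}(\phi')\rangle+\langle s_j(\phi),g_j(\phi')\rangle\Big). \tag{16}$$
The first term contributes at most $m\epsilon2^{-n}\le\epsilon$ to (15).

In the next two steps, expectations are conditional on $\mathcal G_u$ and on all of $\phi'$. Write $\phi_t=\phi(u+t)$ and $\phi'_t=\phi'(u+t)$. Time indices in sums lie in $\{1,\ldots,m-u\}$. Note that $\phi'_1,\ldots,\phi'_N$ belong to distinct unit dyadic intervals, all contained in an interval of length $2N$.

**Step 3: the matrix term.** By (13),
$$0\le\mathbb E\langle B(\phi_t),B(\phi'_t)\rangle\le\frac{8n}t\Big\langle\int_{\phi_0}^{\phi_0+2t}B,\ B(\phi'_t)\Big\rangle .$$
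By (14), both $\int_{\phi_0}^{\phi_0+2N}B$ and $\sum_{t\le N}B(\phi'_t)$ have norm at most $C\sqrt{\epsilon N}$. The times $N/2<t\le N$ therefore contribute at most $Cn\epsilon$. Summing over $N=1,2,4,\ldots,2^n$ gives $Cn^2\epsilon$.

**Step 4: one Haar scale.** Fix $1\le j\le n$ and $i\in\{j-1,j\}$. Put $w=2^j$ and
$$G_t(z)=\langle g_j(z),s_i(\phi'_t)\rangle,\qquad Z_t=G_t(\phi_t),\qquad a_t=\int_{\phi_0}^{\phi_0+3t}G_t(z)^2\,dz.$$
We have $g_jg_j^\top\preceq2s_{j-1}s_{j-1}^\top+2s_js_j^\top$. Also, $s_i$ is constant on unit dyadic intervals. Thus (14) gives
$$\sum_{t\le N}a_t\le\Big\|\int_{\phi_0}^{\phi_0+3N}g_jg_j^\top\Big\|\ \Big\|\sum_{t\le N}s_i(\phi'_t)s_i(\phi'_t)^\top\Big\|\le\frac{C\epsilon^2N}w .$$
Dyadic summation and (13) yield
$$W:=\sum_t\frac{a_t}t\le\frac{Cn\epsilon^2}w,\qquad\sum_t\mathbb EZ_t^2\le8nW. \tag{17}$$

For short lags, Cauchy–Schwarz and (17) give
$$\sum_{h=0}^w\sum_t|\mathbb EZ_tZ_{t+h}|\le8(w+1)nW\le Cn^2\epsilon^2. \tag{18}$$

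Now let $h>w$, and put $Y_{t,h}=\mathbb E[Z_{t+h}\mid\mathcal G_{u+t}]$. The function $G_{t+h}$ has integral zero on every dyadic interval of length $w$. On each such interval, we may therefore subtract a constant from the conditional density of $\phi_{t+h}$. The intervals that meet its support lie in $[\phi_t,\phi_t+3h]$. By (13),
$$|Y_{t,h}|\le\frac{64n^2w}{h^2}\int_{\phi_t}^{\phi_t+3h}|G_{t+h}(z)|\,dz. \tag{19}$$
The range of integration is contained in $[\phi_0,\phi_0+3(t+h)]$. It covers a fixed point $z$ with probability at most
$$\min\{1,24nh/t\}\le48nh/(t+h).$$
Square (19), apply Cauchy–Schwarz to the integral, and take expectations. We obtain
$$\mathbb EY_{t,h}^2\le\frac{Cn^5w^2}{h^2}\cdot\frac{a_{t+h}}{t+h}.$$
Since $\mathbb EZ_tZ_{t+h}=\mathbb EZ_tY_{t,h}$, it follows from (17) that
$$\sum_t|\mathbb EZ_tZ_{t+h}|\le(8nW)^{1/2}\Big(\frac{Cn^5w^2W}{h^2}\Big)^{1/2}\le\frac{Cn^4\epsilon^2}h .$$
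Summing over $w<h\le2^n$ and adding (18) gives $\mathbb E(\sum_tZ_t)^2\le Cn^5\epsilon^2$.

Each of the $2n$ remaining terms in (16) has this form, possibly after interchanging $\phi$ and $\phi'$. Each contributes at most $Cn^{5/2}\epsilon$ to (15). Together with Step 3, this proves (15). ∎

We now prove Theorem 2. Choose $x_0,\ldots,x_k$ attaining $H$, and put $m=\lfloor\epsilon H/4\rfloor\le2^n$.

Suppose first that $m\ge1$. On each $[x_{j-1},x_j]$, choose a profile with $T(s)/\mathcal E(s)\ge H/2$ and rescale it to length $2m$. Its energy is at most $4m/H\le\epsilon$. Concatenate $k$ independent paths supplied by Lemma 4. The result is a path of length $T=km$ with $\mathbb E_\infty\Lambda^2\le e^{k/8}$.

If $m=0$, then $H<4/\epsilon$. In this case, use a constant path of length $T=\lfloor k/8\rfloor$. It also has $\mathbb E_\infty\Lambda^2\le e^{k/8}$.

In both cases, provided that $k\ge8$,
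$$cn^{-4}kH\le T\le kH\le2\sqrt\gamma\log\gamma,\qquad\mathbb E_\infty\Lambda^2\le\gamma^{1/4}.$$
For a sufficiently large $\gamma_0$, Lemma 2 gives $D_{\rm P}\ge T/2$. ∎

## E Proof of Theorem 5

Write $\mu^2=2I$ and $b=\log\gamma$, so that $T_*=\sqrt{12pLb}/\mu^2$. By (7),
$$T_*/L\to\infty,\qquad\mu^2T_*/L\to0,\qquad\log T_*=o(b).$$
In this appendix, implied constants may depend on $p$ and $\delta$.

**Upper bound.** Take $T=\lceil(1+\delta)T_*\rceil$ in (6). Then $w\to\infty$, $\mu^2w\to0$ and $R\sim2w/3$. Hence
$$TR\sim4(1+\delta)^2pb/\mu^4,$$
and the threshold in (6) is asymptotic to $4(1+\delta)pb/\mu^2$.

Consider $T$ post-change samples with means $s_1,\ldots,s_T$. At most $(L-1)h$ pairs at lag $h\ge0$ straddle a transition. Therefore, for $h\le w$,
$$\sum_{t\le T-h}\langle s_t,s_{t+h}\rangle\ge\mu^2\big(T-h-2(L-1)h\big)\ge\mu^2TK(h).$$
The mean of the statistic is thus at least $\mu^2TR\sim4(1+\delta)^2pb/\mu^2$. By Lemma 1 and (12), its variance is at most
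$$2pTR+4(w+1)^2\mu^2T=O(b/\mu^4).$$
It crosses the threshold with probability $1-O(1/b)$, uniformly in the template and the path. Applying this to successive disjoint windows gives $J_{\rm L}^{\boldsymbol d}\le(1+o(1))T$.

**Lower bound: construction.** Fix $\delta\in(0,1/10)$ and then a large integer $r$. Let $\nu$ be the smallest even integer with $\nu\ge(1+\delta)r/2+2$. The template consists of consecutive *runs* of $\nu$ phases, truncated after phase $L$. Run $j$ alternates between $\mu e_j$ and $-\mu e_j$, with the index taken modulo $p$. For $p=1$, this is the alternating template.

Now put $w=\lceil T_*/(2L)\rceil$, and define $K$ with this value of $w$. In each run, generate $r$ slots of $w$ samples with signs $\sigma_1,\ldots,\sigma_r$. The sign sequence is uniform among those with at most $(1+\delta)r/2$ sign changes, so it fits within the run. Its law is symmetric. By Hoeffding's inequality, $|\mathbb E\sigma_i\sigma_j|\le\epsilon_r$ for $i\ne j$, where $\epsilon_r$ decays exponentially in $r$. Different runs use independent signs.

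A *segment* is generated from $p(r+1)$ consecutive runs. Delete an initial number of samples chosen uniformly from $\{0,\ldots,prw-1\}$, and keep only the next $m=pr^2w$ samples. This gives a path. Its mean vector $S\in\mathbb R^{pm}$ has a symmetric law, and $|S|^2=\eta:=\mu^2m\to0$.

Two samples at lag $h$ lie in the same slot with probability $K(h)$. The coordinate axis is uniform and independent of the position within a run. The corresponding block of $\Sigma=\mathbb ESS^\top$ is therefore
$$\frac{\mu^2}p\big(K(h)+\Delta(h)\big)\mathrm{Id},\qquad|\Delta(h)|\le\epsilon_r\mathbf 1\{|h|<rw\}.$$
For large $r$ and then large $\gamma$, this gives
$$\|\Sigma\|^2\le(1+\delta)\frac{2\mu^4mw}{3p}. \tag{20}$$

**Lower bound: information.** Let $\Lambda_*$ be the likelihood ratio of one segment. Its Hermite component of degree $j$ has squared $L^2$ norm $\mathbb E\langle S,S'\rangle^j/j!$. This is at most $\eta^j/j!$, and it vanishes for odd $j$. Gaussian hypercontractivity states that $\|F\|_4\le3^{j/2}\|F\|_2$ for a component $F$ of degree $j$ [18]. Thus
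$$\mathbb E_\infty(\Lambda_*-1)^2=\tfrac12\|\Sigma\|^2+O(\eta^4),\qquad\|\Lambda_*-1\|_4=O(\eta).$$
For $x>0$,
$$x\log x\le x-1+\tfrac12(x-1)^2+|x-1|^3,\qquad x\log^2x\le(x-1)^2.$$
Under the mixture, $\log\Lambda_*$ therefore has variance $O(\eta^2)$. By (20), its mean is at most
$$\tfrac14\|\Sigma\|^2+O(\eta^3)\le(1+\delta+o(1))\frac{\mu^4mw}{6p}.$$

Concatenate $M=\lfloor(1-3\delta)T_*/m\rfloor$ independent segments. The total length is $T=Mm\sim(1-3\delta)T_*$. For large $r$, the number of phases used is
$$Mp(r+1)\nu\le(1-3\delta)(1+2\delta)L\le L.$$

Since $\mu^4T_*w/(6p)\sim b$, the total log-likelihood ratio has mean at most $(1-2\delta+o(1))b$ and variance $O(b)$. Hence $\mathbb Q(\Lambda>\gamma^{1-\delta})\to0$. Also $\gamma^{-\delta}T\to0$. Lemma 2 gives $D_{\rm P}\ge(1-3\delta-o(1))T_*$. Letting $\delta\to0$ completes the proof. ∎

## F Proof of Proposition 2

Write $\mu^2=2I$.

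**(i)** Consider $\lfloor L/2\rfloor$ slots of $w=\lfloor\mu^{-2}\rfloor$ samples, and put $a^2=\mu^2w\in[1/2,1]$ with $a>0$. In slot $j$, select the better of phases $2j-1$ and $2j$. Under $\mathbb P_\infty$, the log-likelihood gains are independent copies of $a|Z|-a^2/2$, with $Z$ standard normal. They have mean greater than $1/4$ and variance at most one.

For large $L$, their sum exceeds $L/10$ with probability at least $1/2$. Repeating this on disjoint stretches shows that a threshold $b\le L/10$ gives ARL at most $L/\mu^2<\gamma$. Hence $b>L/10$.

Now let the change occur at time 1, and embed the noise sums in a Brownian motion on $[0,T]$. Let $N$ count its successive moves of size $\lambda=\sqrt{T/L}$. Orthogonality of martingale increments gives $\lambda^2\mathbb EN\le T$. The absolute increments over any $L$ disjoint intervals sum to at most $\lambda N+2\lambda L$.

The expected maximum of the positive part of the D-CuSum statistic up to time $T$ is therefore at most
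$$\mu^2T/2+3\mu\sqrt{LT}.$$
For $T=\lfloor cL/\mu^2\rfloor$ with $c$ small, this is at most $L/20$. By Markov's inequality, the delay is at least $T$ with probability at least $1/2$.

**(ii)** Let $v_1=1$, let all durations equal $d=\lfloor1/(5\mu^2)\rfloor$, and put $T=Ld$. The assumptions give $L/(20I)\le T\le L/(10I)$.

Write $X_t=s_t+Z_t$, where $s_t$ is the mean. Every interval sum of $s_1,\ldots,s_T$ has absolute value at most $\mu d$. If a candidate sequence $x$ ending by time $T$ changes phase $j$ times, then
$$\Gamma_x(X)\le e^{(j+1)/5}\,\Gamma_x(Z). \tag{21}$$

The event $F=\{\max_{t\le T}|Z_t|\le1/(3\mu)\}$ fails with probability at most $2Te^{-1/(36I)}\le1/5$.

Choose $\lceil j/2\rceil$ changes of $x$ whose pairs of adjacent samples are disjoint. At each of them, we may assign both samples to whichever of the two phases has the smaller $\rho_i$, breaking ties in a fixed way. Different subsets of these modifications give distinct nondecreasing sequences. No modification decreases $g$. On $F$, each multiplies $\Gamma_x(Z)$ by at least $e^{-2/3}>1/2$.

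Let $R_t=\sum_{v\le t}\sum_xg(x)\Gamma_x(Z)$. On $F$, summing over the modified sequences and using (21) gives
$$R_t\ge(3/2)^{j/2}g(x)\Gamma_x(Z)\ge e^{-1/5}g(x)\Gamma_x(X).$$
The weight $g(x)$ is the probability of $x$ under independent geometric durations. Thus $R_t$ is a mixture Shiryaev–Roberts statistic, which is a submartingale with mean $t$. Doob's inequality bounds the probability of an alarm by time $T$ by
$$1/5+e^{1/5}T/\gamma<1/2.$$
The Pollak delay is therefore at least $T/2$. ∎

## G Proof of Proposition 3

**(i)** Let $z=\sum_i\alpha_i\theta_i\ne0$ be the point of the convex hull nearest to the origin. A single window covering $(0,T(s)]$ shows that $\mathcal E_1(s)\ge T(s)|z|^2$ for every profile. Hence $\operatorname{Cap}[x,y]\le|z|^{-2}$.

Conversely, $\langle\theta_i,z\rangle=|z|^2$ whenever $\alpha_i>0$. The profile with $d_i=\alpha_i/|z|^2$ has length $|z|^{-2}$ and satisfies
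$$0\le\langle s(t),s(t')\rangle\le1,\qquad\int\langle s(t),s(t')\rangle\,dt'\le1 .$$
It follows that $\|\int_Ass^\top\|^2=\iint_{A\times A}\langle s(t),s(t')\rangle^2\,dt\,dt'\le|A|$.

Similarly, the $r\times r$ matrix with entries $\langle V_{J_j},V_{J_l}\rangle/w$ is nonnegative and has row sums at most one. Its squared entries sum to at most $r$. Thus $\mathcal E(s)\le1$, which proves (i).

**(ii)** Write $\mu^2=2I$. Every choice in (2) includes an interval with at most $\ell$ phases, and some choice has exactly $\ell$ phases in every interval.

Take a profile of length $T$ on at most $\ell$ phases, and divide $(0,T]$ into $2\ell$ windows of equal length $w$. The profile is constant on at least half of them. The matrix $w^{-1}\sum_jV_{J_j}V_{J_j}^\top$ therefore has trace at least $\mu^2T/2$. The matrix $\int ss^\top$ has trace $\mu^2T$. Both have rank at most $p_*$, so
$$\mathcal E_1(s)\ge\frac{\mu^2T}{2\sqrt{2\ell p_*}},\qquad\mathcal E_0(s)\ge\frac{\mu^4T}{p_*}.$$
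This proves the upper bound.

For the periodic template, give unit duration to any $\ell$ consecutive phases. Each axis is used at most $3\ell/p_*$ times. Bounding the squared Frobenius norm by the trace times the operator norm gives
$$\Big\|\int_Ass^\top\Big\|^2\le3\mu^4|A|\,\ell/p_* .$$
Complete pairs of opposite phases cancel in $V_J$. For $|J|=w$, Cauchy–Schwarz thus gives $V_JV_J^\top\preceq\min\{w,4\}\int_Jss^\top$. Since $\min\{w,4\}\le2\sqrt w$,
$$\mathcal E_1(s)\le2\mu^2\sqrt{3\ell/p_*},\qquad\mathcal E_0(s)\le3\mu^4\ell/p_* .$$
As $T(s)=\ell$, the matching lower bound follows. ∎
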